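# Self-normalization forces independence: a converse for the RAND-WALK model

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable accounts of word embeddings rest on *self-normalization*: the partition function of the log-linear word model is nearly the same for most discourses. Arora et al. (2016) derive this from a prior on the word vectors, and then propose it as an assumption that can stand in for the prior.

This paper asks which languages satisfy that assumption. Whatever the word vectors are, it forces nearby words to be almost independent. For Gaussian discourses, the $\ell_1$ distance between the co-occurrence table and the product of its marginals is at most $\sqrt2\sigma+4\sigma^2$, where $\sigma^2$ is the variance of the log partition function. This bound does not involve the dimension $d$, the vocabulary size $n$, or the norms of the vectors. In the original model, which has no bias terms, self-normalization also excludes Zipf's law: for $\gamma<1/2$, the $n^\gamma$ most frequent words carry a vanishing share of the text.

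Both conclusions hold for spherical discourses once $d\gg\log^2 n$. Examples show that the constant $\sqrt2$, the exponent $1/2$, and the dimension threshold for independence are optimal.

## 1 Introduction

Word embeddings are fitted to co-occurrence counts, so everything they learn comes from the dependence between nearby words. The RAND-WALK model of Arora et al. (2016) traces this dependence to a slowly moving discourse vector $c\in\mathbb R^d$, which emits word $w$ with probability

$$p(w\mid c)=\frac{\exp\langle v_w,c\rangle}{Z_c},\qquad Z_c=\sum_{w=1}^n\exp\langle v_w,c\rangle .$$

Their formula for pointwise mutual information (PMI) is derived from self-normalization. We write this property as

$$\Pr_c\big[\,|\log (Z_c/Z)|\le\epsilon_z\big]\ge 1-\delta\quad\text{for some constant } Z. \tag{1.1}$$

They prove (1.1) for random word vectors and test it on trained ones. They also offer it, together with a condition on singular values, as a replacement for their prior that leaves room for structure such as clusters.

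How much room does it leave? Under the prior, typical word vectors are almost orthogonal, so nearby words are almost independent. Word frequencies also stay within a range that does not grow with $n$. One might blame the prior for both features, and hope that longer or better arranged vectors satisfy (1.1) while producing strong topics and realistic frequencies.

We show that no such vectors exist when $d\gg\log^2n$. Section 2 proves that (1.1) by itself makes every short window of text close to a sequence of independent words. Section 3 proves that it is incompatible with Zipf's law. Section 4 shows that the bounds are sharp.

### 1.1 Related work

Most earlier work gives sufficient conditions for self-normalization, or studies the PMI formula that follows from it. Khalife et al. (2021) prove (1.1) under a weaker prior and examine the accuracy of the formula. Mu et al. (2017) expand $Z_c$ to second order to motivate centering the vectors and removing their leading directions.

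The closest work is Andreas et al. (2015), following Andreas and Klein (2015). They define the smallest variance of $\log Z_c$ among equivalent parametrizations, and bound it from below for one constructed family on the hypercube. They ask how self-normalizable distributions can be characterized. For Gaussian inputs, Corollary 2.3 bounds this variance from below for *every* model, and gives a characterization when the norms are bounded.

In the language of disordered systems, $\log Z_c$ is a free energy and the words are replicas. Chatterjee (2014) relates the variance of a free energy to the mean overlap of replicas drawn under *perturbed* disorder. We control the whole joint law of the replicas, including replicas drawn under the same disorder.

Several of our tools are borrowed. Second-order expansions of Gaussian correlations appear in Eldan (2019) and De et al. (2020). Log-concavity along the heat flow is central to Kim and Milman (2012). Section 3 adapts Nazarov's (2003) argument for the Gaussian perimeter of a polytope; see Chernozhukov et al. (2017) for an exposition and Vijaykumar (2026) for a scale-free version. Chernozhukov et al. (2026) use the Gumbel representation of the softmax in a related setting.

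### 1.2 Benefits of norm-free bounds

The proofs of Arora et al. use $|v_w|\le\kappa\sqrt d$ and treat factors such as $\exp(8\kappa^2)$ as constants, with $\kappa\approx5$ suggested. By their own formula for word frequencies, a Zipfian range needs $\kappa^2$ of order $\log n$. At that scale $Z_c$ can concentrate while its relative variance diverges, so expanding the second moment of $Z_c$ no longer helps. To rule out all choices of vectors, we need arguments that never refer to their norms.

## 2 Self-normalized models and their properties

**Model details.** Throughout, $n\ge2$, and $C$ denotes an absolute constant that may change from line to line. Words are emitted independently given the discourses $c_1,\dots,c_k$. We write $P_k$ for the law of the $k$ words and $p$ for the law of one word. The $\ell_1$ distance between laws is twice their total variation distance.

In the *spherical model*, each $c_i$ is uniform on the unit sphere and

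$$\mathbb E\max_w|\langle v_w,c_{i+1}-c_i\rangle|\le\epsilon_2 .$$

This follows from the slow-walk condition $\mathbb E\exp(\kappa\sqrt d\,|c_{i+1}-c_i|)\le1+\epsilon_2$ of Arora et al.

In the *Gaussian model*, $c_i=g_i/\sqrt d$. The $g_i$ are jointly Gaussian and centered, with $\mathbb E g_ig_j^\top=R_{ij}I_d$ for an arbitrary correlation matrix $R$. Put $\rho^2=\sum_{i<j}R_{ij}^2$ and $a_w=v_w/\sqrt d$. In this section the Gaussian model may also have arbitrary biases $b_w$:

$$Y_w(g)=e^{b_w+\langle a_w,g\rangle},\qquad F=\log\sum_wY_w,\qquad p(w\mid g)=Y_w(g)e^{-F(g)}.$$

Subtracting a common vector from all the $a_w$ does not change the text. We therefore measure self-normalization by

$$\sigma^2=\min_{u\in\mathbb R^d}\operatorname{Var}\big(F(g)-\langle u,g\rangle\big)\le\operatorname{Var}F(g),\qquad g\sim N(0,I_d).$$

The first theorem answers our question in the original setting.

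**Theorem 2.1.** *In the spherical model, any word vectors satisfying (1.1) have*

$$\|P_k-p^{\otimes k}\|_1\le Ck\Big(\epsilon_z+\sqrt\delta+\frac{\log n}{\sqrt d}\Big)+k^2\epsilon_2 .$$

In the Gaussian model the dimension disappears and the constants are explicit.

**Theorem 2.2.** *In the Gaussian model, let $x_w=\mathbb E[g\mid w\text{ is emitted}]$. For any word vectors and biases,*

$$\sum_{w_1,\dots,w_k}\Big|P_k(w_1,\dots,w_k)-\prod_ip(w_i)\Big(1+\sum_{i<j}R_{ij}\langle x_{w_i},x_{w_j}\rangle\Big)\Big|\le4\rho^2\sigma^2, \tag{2.1}$$

$$\|P_k-p^{\otimes k}\|_1\le\sqrt2\,\rho\sigma+4\rho^2\sigma^2 . \tag{2.2}$$

**Remark 1.** Every window of length $k\ll1/\sigma$ looks like independent words. If $R_{ij}=e^{-|i-j|/\tau}$, then $\rho^2\le k\tau/2$, so the same holds for documents of length $k\ll1/(\tau\sigma^2)$.

**Remark 2.** For two words with a common discourse, (2.1) says that $\mathbb E|e^{\mathrm{PMI}(w,w')}-1-\langle x_w,x_{w'}\rangle|\le4\sigma^2$ for independent $w,w'\sim p$. So a low-rank description survives for arbitrary vectors. However, the signal it describes is at most of order $\sigma$, the size of the fluctuations that one discards in treating $Z_c$ as constant.

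For bounded vectors the implication can be reversed, so self-normalizability and near-independence are equivalent.

**Corollary 2.3.** *Let $\Delta=\|P_2-p\otimes p\|_1$ for two words emitted from one Gaussian discourse, and let $\kappa=\max_w|a_w|$. Then*

$$\Delta\le\sqrt2\sigma+4\sigma^2\qquad\text{and}\qquad\sigma^2\le\kappa^2\Delta/2 .$$

For example, if $\log Z_c$ has standard deviation $0.1$, the pair is within total variation distance $0.091$ of an independent pair.

### 2.1 Proof sketches

Complete proofs are in the appendix.

**Proof sketch of Theorem 2.2.** Multiply the correlations between discourses by $t\in[0,1]$, and expand the law of the text in $t$. The second derivative involves two matrices, computed after smoothing the emission probabilities by the heat flow. One is the Fisher information of a word. The other averages the absolute values of the Hessians of the log-probabilities.

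Emission probabilities are log-concave, and smoothing preserves this. All the Hessians therefore have one sign, which makes the two matrices equal. The Fisher information is at most the smoothed Hessian of $F$. The squared norm of that Hessian, integrated against the Taylor weight $1-t$, is exactly $\sigma^2$.

**Proof sketch of Theorem 2.1.** A random radius turns a spherical discourse into a Gaussian one. We show that (1.1) forces $\log Z=O(\log n)$, so this radius moves $\log Z_c$ by only $O(\log n/\sqrt d)$. It remains to remove the need for a variance bound, which we do next.

### 2.2 Weakening the variance assumption

Condition (1.1) says nothing about the exceptional discourses, and these can make $\sigma$ arbitrarily large. Concentration in probability is nevertheless enough.

**Theorem 2.4.** *In the Gaussian model, fix $z\in\mathbb R$ and let $\omega^2=\mathbb E\min\{1,(F(g)-z)^2\}$. Then*

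$$\|P_k-p^{\otimes k}\|_1\le C\omega\|R\|_F .$$

The proof erases words emitted when $F$ is far from $z$. It then bounds the Fisher information of the surviving words by derivatives of *bounded* functions of $F$, using log-concavity in the biases.

## 3 Relationship to Zipf's law

We now return to models without biases.

**Prior accounts.** Arora et al. let word vectors have varying lengths in order to fit a power law, and remark that very frequent words may not fit the model. Later work adds a background distribution (Arora et al., 2017) or a Zipfian base measure (Yokoi et al., 2024). These papers do not show that such a change is necessary. Latent variables can in fact generate Zipf's law (Schwab et al., 2014).

**Our account.** The obstruction is self-normalization.

**Theorem 3.1.** *Consider a sequence of models without biases, with $n\to\infty$. They may be Gaussian in any dimension, or spherical with $d/\log^2n\to\infty$. Fix $0<\gamma<1/2$ and $m>0$. Suppose the $\lfloor n^\gamma\rfloor$ most frequent words have total probability at least $m-o(1)$. Then for every fixed $\lambda>0$ and every choice of $Z=Z(n)$,*

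$$\liminf_{n\to\infty}\Pr\big[|\log(Z_c/Z)|>\lambda\big]\ge\frac23\Big(\frac m4e^{-4\gamma\lambda}\Big)^{1/(1-2\gamma)} .$$

Under Zipf's law the $j$th word has probability proportional to $1/j$, so we may take $m=\gamma$. For $\lambda\ge1$, choose $\gamma=1/(4\lambda)$. Since $(16e\lambda)^{1/(2\lambda-1)}\le16e$, we obtain the following.

**Corollary 3.2.** *If, in such a sequence, $p$ is within $o(1)$ of Zipf's law in $\ell_1$, then for every $\lambda\ge1$,*

$$\liminf_{n\to\infty}\Pr\big[|\log(Z_c/Z)|>\lambda\big]\ge\frac1{3000\,\lambda}.$$

Thus a Zipfian model cannot keep $Z_c$ within *any* fixed factor of a constant with probability tending to one. Biases remove this obstruction, but Theorems 2.2 and 2.4 still apply to models that have them.

## 4 Verification of sharpness

In the first three examples, all words in the window share one discourse.

**The constant $\sqrt2$ and the window length.** Take a Gaussian model with $d=1$ and two words $w=\pm1$, where $a_w=ws$ and $s\to0$. Then $\Delta=\mathbb E\tanh^2(sg)\sim s^2$ and $\sigma^2=\operatorname{Var}\log\cosh(sg)\sim s^4/2$. Hence $\Delta\sim\sqrt2\sigma$.

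For $k=\lfloor s^{-2}\rfloor$, the sum $k^{-1/2}\sum_iw_i$ tends in law to $N(0,2)$. For independent words the limit is $N(0,1)$. So dependence is visible at window length of order $1/\sigma$.

**The constant 4 in (2.1).** Take two words with $Y_0=1$ and $Y_1=\eta e^g$, where $\eta\to0$. Both $F$ and $f=p(1\mid\cdot)$ equal $\eta e^g+O(\eta^2)$ in $L^2$. For $k=2$, each of the four terms in (2.1) equals $\operatorname{Var}f-(\mathbb E[gf])^2\sim\sigma^2$.

**The dimension in Theorem 2.1.** Fix $K>0$, and let $d=\lfloor K\log^2n\rfloor$ and $s^2=\frac12\log n$. Draw the $v_w$ independently from $N(0,s^2I_d)$, and put $Z=ne^{s^2/2}$. Every unit vector $c$ has $\mathbb E(Z_c/Z-1)^2\le n^{-1/2}$. So with probability $1-o(1)$ the vocabulary satisfies (1.1) with $\epsilon_z,\delta\to0$.

Emit $w,w'$ from unit vectors $c,c'$, and average over the vocabulary. Replace $Z_cZ_{c'}$ by $Z^2$, and drop the terms with $w=w'$, which then have mass at most $n^{-1/2}$. This shows that $(v_w,v_{w'})$ is within $o(1)$ in total variation of

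$$(s^2c+s\xi,\ s^2c'+s\xi'),$$

where $\xi,\xi'$ are independent standard Gaussian vectors. If $c'=c$, their inner product divided by $s^2\sqrt d$ tends to $N(1/(2\sqrt K),1)$. If $c'$ is independent and uniform, the inner product is symmetric. Its sign therefore separates $P_2$ from $p\otimes p$ by a constant, for some vocabulary satisfying (1.1).

**The exponent $1/2$.** Fix $\gamma\in(1/2,1)$, and let $n_1=\lfloor n^\gamma\rfloor$ and $s^2=2\log(n/n_1)$. Draw $n_1$ vectors from $N(0,s^2I_d)$ and set the others to zero. For a unit vector $c$, the $n_1$ variables $X_w=e^{\langle v_w,c\rangle-s^2/2}$ are independent, have mean one, and satisfy $\mathbb EX_w^{1+\eta}=(n/n_1)^{\eta(1+\eta)}$.

The von Bahr–Esseen inequality (1965) states that $\mathbb E|\sum\zeta_i|^q\le2\sum\mathbb E|\zeta_i|^q$ for independent centered variables and $1\le q\le2$. It gives

$$\mathbb E\Big|\frac1{n_1}\sum X_w-1\Big|^{1+\eta}\le C\Big(\frac{(n/n_1)^{1+\eta}}{n_1}\Big)^{\eta}\to0$$

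for small fixed $\eta>0$. For a suitable realization, $Z_c/(2n)\to1$ in probability on the sphere, and these $n_1$ words carry half the text in the limit. The threshold is the freezing point of Derrida's (1981) random energy model.

## 5 Conclusions

With Gaussian or high-dimensional spherical discourses, a log-linear model has substantial co-occurrence structure only if its partition function fluctuates. A model that needs both strong dependence and self-normalization must use another law for the discourse, such as one concentrated near a level set of $Z_c$. Our results do not restrict such laws.

We conjecture, but have not proved, that $\mathrm{KL}(p\otimes p\,\|\,P_2)\le\sigma^2$ in the setting of Corollary 2.3. By Pinsker's inequality this would give $\Delta\le\sqrt2\sigma$.

## A Proofs for the Gaussian model

We use Prékopa's theorem (1973): marginals of log-concave functions are log-concave.

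In this appendix, *smooth* means that all derivatives of order at least one exist and are bounded. For smooth $\phi$, put

$$\phi^t(y)=\mathbb E\,\phi(y+\sqrt{1-t}\,\xi),\qquad \xi\sim N(0,I_d).$$

If $B_t$ is standard Brownian motion, then $\phi^t$ and its spatial derivatives, evaluated at $B_t$, are martingales. For a matrix field $M_t(y)$ define the norm

$$[\![M]\!]^2=\int_0^1(1-t)\,\mathbb E\|M_t(B_t)\|_F^2\,dt .$$

The function $\chi(t)=\mathbb E\,\phi^t(B_t)^2$ has $\chi'=\mathbb E|\nabla\phi^t(B_t)|^2$ and $\chi''=\mathbb E\|\nabla^2\phi^t(B_t)\|_F^2$. Taylor's formula gives

$$[\![\nabla^2\phi^t]\!]^2=\operatorname{Var}\phi(g)-|\mathbb E\nabla\phi(g)|^2 . \tag{A.1}$$

For $\phi=F$ the right side is $\sigma^2$, because $\mathbb E\nabla F=\mathbb E[gF]$.

For nonnegative $\phi\not\equiv0$ and $t<1$, let $\Gamma_t(\phi)=\nabla\phi^t(\nabla\phi^t)^\top/\phi^t$. By Cauchy–Schwarz,

$$\Gamma_s(\phi)(B_s)\preceq\mathbb E[\Gamma_t(\phi)(B_t)\mid B_s]\qquad(s\le t). \tag{A.2}$$

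This includes $t=1$ if $\phi>0$. The Frobenius norm is monotone on positive semidefinite matrices. Hence $\mathbb E\|M_t(B_t)\|_F^2$ is nondecreasing in $t$ whenever $M$ is a sum of such fields.

Now let $\{f_w\}$ be any finite family of smooth nonnegative functions that sum to one, none identically zero. For $t<1$ put

$$u_w=\nabla\log f_w^t,\qquad H_w=-\nabla^2\log f^t_w,\qquad\mathcal I=\sum_w\Gamma(f_w),\qquad\mathcal J=\sum_wf_w^t|H_w|,$$

where $|H|$ is the matrix absolute value. Differentiating $\sum f_w^t=1$ once and twice gives

$$\sum_wf_w^tu_w=0,\qquad\sum_wf^t_wH_w=\sum_wf_w^tu_wu_w^\top=\mathcal I. \tag{A.3}$$

With independent standard Gaussian vectors $\xi_i$, define

$$Q_t(w_1,\dots,w_k)=\mathbb E\prod_if_{w_i}(\sqrt t\,g_i+\sqrt{1-t}\,\xi_i).$$

**Lemma A.1.** *With $x_w=\mathbb E[gf_w]/\mathbb Ef_w$, we have $Q_0'=Q_0\sum_{i<j}R_{ij}\langle x_{w_i},x_{w_j}\rangle$. Moreover,*

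$$\|Q_0'\|_1\le\sqrt2\,\rho\,[\![\mathcal I]\!],\qquad\|Q_1-Q_0-Q_0'\|_1\le\rho^2[\![\mathcal I+\mathcal J]\!]^2 .$$

We first deduce the theorem and its corollary, and then prove the lemma.

*Proof of Theorem 2.2.* Take $f_w=p(w\mid\cdot)$, so that $Q_0=p^{\otimes k}$ and $Q_1=P_k$. Since $F$ is convex, $f_w$ is log-concave. By Prékopa's theorem so is $f_w^t$. Thus $H_w\succeq0$, and (A.3) gives $\mathcal J=\mathcal I$. At time one,

$$\mathcal I_1=\sum_wf_w(a_w-\nabla F)(a_w-\nabla F)^\top=\nabla^2F .$$

By (A.2), $\mathcal I_t\preceq\nabla^2F^t$. By (A.1), $[\![\mathcal I]\!]\le\sigma$. Lemma A.1 now gives both claims. ∎

*Proof of Corollary 2.3.* The first inequality is (2.2) with $\rho=1$. For the second, take $\phi=F$ in the definition of $\chi$. The function $\chi''$ is nondecreasing, being the second moment of a martingale. Since $\nabla F=\sum_wp(w\mid g)a_w$,

$$\sigma^2=\int_0^1(1-t)\chi''\,dt\le\tfrac12\big(\chi'(1)-\chi'(0)\big)=\tfrac12\sum_{w,w'}\big(P_2(w,w')-p(w)p(w')\big)\langle a_w,a_{w'}\rangle .$$

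The last expression is at most $\kappa^2\Delta/2$. ∎

*Proof of Lemma A.1.* Let $\mathcal D=\sum_{i<j}R_{ij}\langle\nabla_{y_i},\nabla_{y_j}\rangle$ and $\Pi=\prod_if^t_{w_i}(y_i)$. Gaussian integration by parts, followed by averaging over the $\xi_i$, gives

$$Q'_t=\mathbb E\,\mathcal D\Pi,\qquad Q''_t=\mathbb E\,\mathcal D^2\Pi,\qquad\text{evaluated at }y_i=\sqrt t\,g_i .$$

Write $u_i=u_{w_i}(y_i)$, $H_i=H_{w_i}(y_i)$, $\mathcal I^{(i)}=\mathcal I_t(y_i)$ and $\mathcal J^{(i)}=\mathcal J_t(y_i)$. Put

$$S=\sum_{i<j}R_{ij}\langle u_i,u_j\rangle,\qquad U_i=\sum_{j\ne i}R_{ij}u_j .$$

Then $\mathcal D\Pi=\Pi S$ and $\nabla_{y_i}S=-H_iU_i$. The product rule yields

$$\mathcal D^2\Pi=\Pi\Big[S^2-\sum_i\langle U_i,H_iU_i\rangle+\sum_{i<j}R_{ij}^2\langle H_i,H_j\rangle\Big].$$

For fixed $y_1,\dots,y_k$, the weights $\Pi$ form a product probability law on $(w_1,\dots,w_k)$. Under this law the $u_i$ are independent, and by (A.3) they are centered with covariances $\mathcal I^{(i)}$. Summing over the words,

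$$\sum\Pi S^2=\sum_{i<j}R_{ij}^2\langle\mathcal I^{(i)},\mathcal I^{(j)}\rangle,\qquad\sum\Pi\langle U_i,|H_i|U_i\rangle=\sum_{j\ne i}R_{ij}^2\langle\mathcal J^{(i)},\mathcal I^{(j)}\rangle .$$

Also $|\langle H_i,H_j\rangle|\le\langle|H_i|,|H_j|\rangle$, as one sees by splitting each matrix into positive and negative parts. Therefore

$$\|Q_t''\|_1\le\sum_{i<j}R_{ij}^2\,\mathbb E\langle\mathcal I^{(i)}+\mathcal J^{(i)},\mathcal I^{(j)}+\mathcal J^{(j)}\rangle\le\rho^2\,\mathbb E\|(\mathcal I_t+\mathcal J_t)(B_t)\|_F^2 .$$

Integrating against $1-t$ proves the bound on the remainder.

At $t=0$ we have $y_i=0$ and $u_w=x_w$, which gives the formula for $Q_0'$. By Cauchy–Schwarz, $\|Q_0'\|_1\le(\sum\Pi S^2)^{1/2}=\rho\|\mathcal I_0(0)\|_F$. Monotonicity in $t$ gives $\|\mathcal I_0(0)\|_F^2\le2[\![\mathcal I]\!]^2$. ∎

### A.1 Concentration in probability

*Proof of Theorem 2.4.* Shift the biases so that $z=0$. If $F\equiv0$, Theorem 2.2 applies. Otherwise define

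$$\alpha=\exp(-e^F),\qquad\beta=\exp(1+F-e^F),\qquad f_w=\beta\,p(w\mid\cdot)=eY_w\alpha,\qquad f_*=1-\beta .$$

These functions are smooth and take values in $[0,1]$. The family $\{f_w\}\cup\{f_*\}$ describes the text after each word is replaced by a blank $*$ with probability $1-\beta(g_i)$. We apply Lemma A.1 to this family.

We have $|\alpha-1/e|\le\min\{1,|F|\}$ and $1-\beta\le\min\{1,F^2\}$. So $\alpha$, $\beta$ and $f_*$ have variance at most $\omega^2$, and $\mathbb Ef_*\le\omega^2$. In particular,

$$\|Q_1-P_k\|_1+\|Q_0-p^{\otimes k}\|_1\le4k\omega^2 .$$

In what follows, sums over $w$ exclude the blank. With weights $f_w^t$, the mean of the $u_w$ is $\nabla\log\beta^t$. A second moment matrix is smallest when taken about the mean. Writing $u_\alpha=\nabla\log\alpha^t$, we get

$$\sum_w\Gamma(f_w)\preceq\Gamma(\beta)+\sum_wf_w^t(u_w-u_\alpha)(u_w-u_\alpha)^\top .$$

Lemma A.2 below bounds the last sum, and gives

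$$0\preceq\mathcal I\preceq\Gamma(f_*)+\Gamma(\beta)+e\,\Gamma(\alpha)-e\nabla^2\alpha^t .$$

By Lemma A.3 and (A.1), $[\![\mathcal I]\!]\le C\omega$.

Each $f_w$ is log-concave, since $e^F$ is convex. Hence $H_w\succeq0$, and (A.3) gives $\mathcal J=\mathcal I+f_*^t(|H_*|-H_*)$. Since $f_*^tH_*=\Gamma(f_*)-\nabla^2f_*^t$, the same two estimates give $[\![\mathcal J]\!]\le C\omega$. Altogether,

$$\|P_k-p^{\otimes k}\|_1\le4k\omega^2+C\rho\omega+C\rho^2\omega^2 .$$

Since $\|R\|_F^2=k+2\rho^2$, this proves the theorem when $\omega\|R\|_F\le1$. Otherwise the theorem is trivial. ∎

It remains to prove the two lemmas just used.

**Lemma A.2.** *With the notation above,*

$$\sum_wf_w^t(u_w-u_\alpha)(u_w-u_\alpha)^\top\preceq e\big(\Gamma(\alpha)-\nabla^2\alpha^t\big).$$

*Proof.* Fix $t<1$. For $h\in\mathbb R^n$ let

$$X_w=e^{h_w+\sqrt{1-t}\langle a_w,\xi\rangle},\qquad\psi(h)=-\log\mathbb E\exp\Big(-\sum_wX_w\Big).$$

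Let $\pi_w$ be the mean of $X_w$ under the law of $\xi$ tilted by $\exp(-\sum X_w)$. Put $D=\operatorname{diag}(\pi)$ and $K=\nabla^2\psi$. Then $\nabla\psi=\pi$ and $K=D-\operatorname{Cov}(X)$, with the covariance taken under the tilted law. So $K\preceq D$.

The integrand defining $\psi$ is jointly log-concave in $(h,\xi)$, so Prékopa's theorem gives $K\succeq0$. The eigenvalues of $D^{-1/2}KD^{-1/2}$ thus lie in $[0,1]$, and hence $KD^{-1}K\preceq K$.

Let $A$ have rows $a_w^\top$, and set $h=b+Ay$. Then $\alpha^t=e^{-\psi}$ and $f_w^t=e\alpha^t\pi_w$. So $u_w-u_\alpha=\nabla_y\log\pi_w$, and the Jacobian of $\pi$ in $y$ is $KA$. The left side of the lemma therefore equals

$$e\alpha^tA^\top KD^{-1}KA\preceq e\alpha^tA^\top KA=-e\alpha^t\nabla^2\log\alpha^t .$$

The last expression is the right side of the lemma. ∎

The next lemma is a Gaussian form of an inequality of Lions and Villani (1995).

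**Lemma A.3.** *If $\phi\not\equiv0$ is smooth and nonnegative, then $[\![\Gamma(\phi)]\!]^2\le72\operatorname{Var}\phi(g)$.*

*Proof.* By adding a constant and letting it decrease to zero, we may assume $\inf\phi>0$. Let $h(x)=\phi^t(\sqrt t\,x)$ and $Lh=\operatorname{tr}\nabla^2h-\langle x,\nabla h\rangle$. Under the standard Gaussian law, integrate $\langle\nabla(-1/h),|\nabla h|^2\nabla h\rangle$ by parts:

$$\mathbb E\frac{|\nabla h|^4}{h^2}=\mathbb E\frac{|\nabla h|^2Lh+2\langle\nabla h,\nabla^2h\,\nabla h\rangle}{h}.$$

We have $\mathbb E\|\nabla^2h\|_F^2=\mathbb E(Lh)^2-\mathbb E|\nabla h|^2\le \mathbb E(Lh)^2$. By Cauchy–Schwarz, the left side of the display is then at most $9\,\mathbb E(Lh)^2$.

If $\phi=\sum_j\phi_j$ is the Hermite decomposition, then $Lh=-\sum_jjt^{j/2}\phi_j$. For $t\ge1/2$ it follows that

$$\mathbb E\|\Gamma_t(\phi)(B_t)\|_F^2=t^{-2}\,\mathbb E\frac{|\nabla h|^4}{h^2}\le18\sum_{j\ge1}j^2t^{j-1}\mathbb E\phi_j^2 .$$

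By monotonicity in $t$, the interval $[1/2,1]$ contributes at least a quarter of $[\![\Gamma(\phi)]\!]^2$. The lemma follows because $\int_0^1(1-t)j^2t^{j-1}dt\le1$. ∎

## B Tails of the partition function

From now on there are no biases. Let $G_w$ be independent Gumbel variables, with $\Pr[G_w\le x]=\exp(-e^{-x})$, independent of $g$. For a set $V$ of words, put

$$M_V=\max_{w\in V}\big(\langle a_w,g\rangle+G_w\big).$$

Write $M$ for the maximum over all words and $W$ for the maximizer. We use the standard Gumbel-max identity: given $g$, the word $W$ has law $p(\cdot\mid g)$, and $G=M-F(g)$ is a Gumbel variable independent of $(g,W)$. Note that $\Pr[G>x]\le e^{-x}$.

Jensen's inequality gives $\log Z_c\ge\log n+\langle\frac1n\sum_wv_w,c\rangle$. By symmetry, $\log Z_c\ge\log n$ with probability at least $1/2$. So in either model,

$$\Pr[|\log Z_c-z|>\lambda]\le\tfrac14\quad\text{implies}\quad z\ge\log n-\lambda . \tag{B.1}$$

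**Lemma B.1.** *Let $\Lambda\ge1$ and $0<x_0<x_1$. Suppose $\theta=(1+2\Lambda+2\log\Lambda)/x_0\le2$. Then*

$$\Pr[M_V>x_1]\ge e^{-\theta(x_1-x_0)}\Pr[M_V>x_0]-4|V|\sqrt\Lambda\,e^{-\Lambda}.$$

*Proof of Theorem 3.1, Gaussian case.* Put $z=\log Z$ and $\delta=\Pr[|F-z|>\lambda]$. The claimed bound is at most $1/6$, so we need only consider those $n$ for which $\delta\le1/4$.

Let $V$ consist of the $\lfloor n^\gamma\rfloor$ most frequent words. Take $\Lambda=\gamma\log n+\log\log n$, $x_0=z-\lambda$ and $x_1=z+\lambda+s$, for a fixed $s>0$. By (B.1), $\theta\le2\gamma+o(1)$. The error term in Lemma B.1 is $o(1)$. The Gumbel-max identity gives

$$\Pr[M_V>x_0]\ge\Pr[W\in V,\ F\ge x_0,\ G>0]\ge\tfrac12(m-\delta)-o(1),$$

$$\Pr[M_V>x_1]\le\Pr[M>x_1]\le\delta+e^{-s}.$$

Lemma B.1 therefore implies

$$\tfrac32\delta\ge\tfrac m2e^{-2\gamma(2\lambda+s)}-e^{-s}-o(1).$$

Choose $s$ so that $e^{-s}=(\frac m4e^{-4\gamma\lambda})^{1/(1-2\gamma)}$. The right side is then $e^{-s}-o(1)$. ∎

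*Proof of Lemma B.1.* Let $\zeta_w=\langle a_w,g\rangle/|a_w|$, with $\zeta_w=0$ if $a_w=0$. Call $w$ *regular* if $\zeta_w^2/2+G_w\le\Lambda$ and $G_w\ge-\log\Lambda$. For a standard normal $\zeta$, the probability that $w$ is not regular is at most

$$e^{-\Lambda}+\mathbb E\min\{1,e^{\zeta^2/2-\Lambda}\}\le\big(2+2\sqrt{\Lambda/\pi}\big)e^{-\Lambda}\le4\sqrt\Lambda\,e^{-\Lambda}.$$

Condition on the Gumbel variables and fix $x>x_0$. Since $\theta\le2$, we have $x>\Lambda$. So if a regular word $w$ attains $M_V=x$, then $a_w\ne0$ and $\zeta_w$ equals $r_w:=(x-G_w)/|a_w|>0$. Put

$$K_x=\{y:\langle a_j,y\rangle+G_j\le x\text{ for all }j\in V\},\qquad q_w=\Pr[g\in K_x\mid\zeta_w=r_w].$$

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. The word $w$ contributes $q_w\varphi(r_w)/|a_w|$ to the conditional density of $M_V$ at $x$.

Following Nazarov, consider the prism

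$$\{y+sa_w:\ y\in K_x,\ \langle a_w,y\rangle+G_w=x,\ s>0\}.$$

It lies outside $K_x$ and has Gaussian measure $q_w\bar\Phi(r_w)$. The point of $K_x$ nearest to $y+sa_w$ is $y$. Hence two prisms can meet only if their defining half-spaces coincide. The $G_w$ are almost surely distinct, so this happens for only finitely many $x$. For all other $x$,

$$\sum_wq_w\bar\Phi(r_w)\le\Pr[g\notin K_x]. \tag{B.2}$$

For a regular maximizer, the Mills inequality $r\varphi(r)\le(1+r^2)\bar\Phi(r)$ gives

$$\frac{\varphi(r_w)}{|a_w|}=\frac{r_w\varphi(r_w)}{x-G_w}\le\frac{1+2\Lambda-2G_w}{x-G_w}\,\bar\Phi(r_w)\le\theta\,\bar\Phi(r_w).$$

The last step holds because $1+2\Lambda-(2-\theta)G_w\le1+2\Lambda+2\log\Lambda\le\theta x$.

Sum over $w$, use (B.2), and average over the Gumbel variables. The tail $T(x)=\Pr[M_V>x]$ then satisfies $-T'\le\theta T+\nu$ almost everywhere on $(x_0,\infty)$. Here $\nu$ is the density contributed by irregular maximizers, so $\int\nu\le4|V|\sqrt\Lambda e^{-\Lambda}$. Integrating $(e^{\theta x}T)'\ge-e^{\theta x}\nu$ from $x_0$ to $x_1$ proves the lemma. ∎

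## C Proofs for the spherical model

Write $g/\sqrt d=rc$, where $c$ is uniform on the sphere and $r\ge0$ is independent of $c$. Then $\mathbb Er^2=1$ and $\mathbb E(r-1)^2\le\mathbb E(r^2-1)^2=2/d$.

**Lemma C.1.** *There is an absolute constant $C_0$ such that the following hold for all word vectors, all $z\in\mathbb R$ and all $\lambda\ge0$.*

1. $|\log Z_{rc}-z|\le r|\log Z_c-z|+|r-1|(|z|+\log n)$.
2. $\|p(\cdot\mid rc)-p(\cdot\mid c)\|_1\le6|r-1|\log n$.
3. *If $d\ge C_0\log^2n$ and $\Pr[|\log Z_c-z|>\lambda]\le1/4$, then $|z|\le C_0(1+\lambda)\log n$.*

*Proof of Theorem 2.1.* We may assume $\epsilon_z\le1$, $\delta\le1/4$ and $d\ge C_0\log^2n$, since otherwise the bound is trivial.

Changing every logit by at most $\eta$ moves a softmax by at most $\eta$ in $\ell_1$. Indeed, along the segment between the two logit vectors, the $\ell_1$ speed is the mean absolute deviation of the changes, which is at most $\eta$. So replacing every $c_i$ by $c_1$ moves $P_k$ by at most $k^2\epsilon_2$.

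Next replace $c_1$ by $rc_1$. By part 2 of the lemma, this moves each of $P_k$ and $p^{\otimes k}$ by at most $6k\sqrt{2/d}\,\log n$. We now have a Gaussian model in which all $R_{ij}=1$, so $\|R\|_F=k$. With $z=\log Z$, parts 1 and 3 give

$$\omega\le\epsilon_z+\sqrt\delta+C\log n/\sqrt d .$$

Theorem 2.4 completes the proof. ∎

*Proof of Theorem 3.1, spherical case.* As before, we may assume $\Pr[|\log Z_c-z|>\lambda]\le1/4$. By part 2, the spherical and Gaussian word frequencies differ by $o(1)$ in $\ell_1$. By parts 1 and 3, for each fixed $\eta>0$,

$$\Pr[|\log Z_{rc}-z|>\lambda+\eta]\le\Pr[|\log Z_c-z|>\lambda]+o(1).$$

Apply the Gaussian case with $\lambda+\eta$, and let $\eta\to0$. ∎

*Proof of Lemma C.1.* For part 1, note that $\log Z_{rc}-r\log Z_c=\log\sum_wp(w\mid c)^r$. This lies between $0$ and $(1-r)\log n$.

For part 2, write $p_w=p(w\mid sc)$ and let $H$ be the entropy of this law. Then $dp_w/ds=p_w(\log p_w+H)/s$, which has $\ell_1$ norm at most $2(\log n)/s$. The distance is thus at most $\min\{2,\,2|\log r|\log n\}$. Treating $r\ge1/2$ and $r<1/2$ separately gives the claim.

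For part 3, (B.1) gives $z\ge-\lambda$. Suppose that $z>C_0(1+\lambda)\log n$, and put

$$h=2\lambda+5+20(z+\log n)/\sqrt d .$$

If $C_0$ is large, then $\sqrt d\ge20$ and $h\le z/2$. We have $\Pr[|r-1|>20/\sqrt d]\le0.005$ and $\Pr[|G|>5]\le0.007$. Since $M=\log Z_{rc}+G$, part 1 gives $\Pr[|M-z|>h]\le0.27$.

Apply Lemma B.1 to the whole vocabulary, with $\Lambda=20\log n$, $x_0=z-h$ and $x_1=z+h$. Its error term is below $0.01$. Also $\theta\le200(\log n)/z$, so for large $C_0$ we have $\theta\le2$ and

$$2\theta h\le\frac{2000}{C_0}+\frac{16000}{\sqrt{C_0}}\le\frac12 .$$

The lemma gives $0.27\ge0.73\,e^{-1/2}-0.01>0.43$, a contradiction. ∎
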